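\documentclass[prl,twocolumn,amssymb,amsmath]{revtex4}
\def\R{\mathcal{R}}
\def\F{\mathcal{F}}
\def\V{\mathcal{V}}
\def\Z{\mathbb{Z}}
\def\Enc{\mathrm{Enc}}

\begin{document}
\title{Typical ground states can be hard to find in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under complexity-theoretic assumptions, some two-dimensional
optimization problems with independent, identically distributed
disorder are shown to be intractable in the typical case. The examples
are a periodic nearest-neighbor Ising model in a field (equivalently,
weighted MAX2SAT) and a periodic 3SAT formula with random weights. Each
has a specially designed unit cell, one random sign per cell, and a
small fixed concentration of bounded impurities that may act on any
variable. If ${\rm NEXP}\cap{\rm coNEXP}\not\subseteq{\rm BPEXP}$, the
cell can be chosen so that no polynomial-time algorithm finds an
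assignment within $L^{2-\eta}$ of the minimum energy of a typical
$L\times L$ sample, for any $\eta>0$. If exponentially secure one-way
permutations exist, it can be chosen so that the time needed is a
stretched exponential in $L$.
\end{abstract}
\maketitle

Physicists and computer scientists attach different meanings to a hard
problem. The ground state of a planar spin glass in a magnetic field is
NP-hard to find \cite{Barahona}, but the proof uses samples in which
every bond is placed by hand. A material is statistically homogeneous
and contains impurities that nobody placed. It is natural to ask
whether any computational hardness survives in such samples.

Schwarz and Middleton raised this question for random Boolean formulas
on two-dimensional lattices \cite{SM}. They found a positive density of
small unsatisfiable subformulas, and numerical evidence that the
optimum forgets its boundary conditions. They conjectured that their
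ensemble can be optimized by joining local solutions, and suggested
that many NP-hard problems of physical origin are typically solvable in
polynomial time. One might hope for a general theorem of this kind in
two dimensions. A sample of side $L$ contains a prescribed improbable
pattern only up to area $O(\log L)$, which is too small to slow down an
exact algorithm. Moreover, random pinning of any strength destroys
ordinary long-range order in the plane \cite{ImryMa}, and so should
destroy the long wires on which hardness proofs rely.

We show that, under complexity-theoretic assumptions, there is no such
theorem. We construct a periodic system in which a large computation is
present in every low-energy state of a typical impure sample. The
computation survives because each cluster of impurities can be given
the local pattern it prefers, whatever the computation is doing on
larger scales. The impurities therefore gain nothing by breaking it.

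Earlier hardness results for tilings have no impurities. Levin's
average-case problem uses a random tile set and first row
\cite{Levin}, and Gottesman and Irani encode the input in the size of
a clean system \cite{GI}. The closest work is that of Durand,
Romashchenko and Shen \cite{DRS}, building on G\'acs \cite{Gacs}. Their
self-simulating tile sets tolerate the random \emph{removal} of
constraints, and we borrow their fixed-point method and their
decomposition of defects into islands. Randomly \emph{added}
constraints are a different matter, since they frustrate a rigid tiling
and reward it for breaking into domains. We handle them with two
further ingredients. The hierarchy is built on irregular point sets, so
that it has no crystalline phase to pin (deformable hierarchical
tilings appear in Ref.~\cite{GS}). Each level is hidden from the
defects below it by secure multiparty computation \cite{BGW}, used as a
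system of local constraints in the manner of Ishai \emph{et al.}
\cite{IKOS}.

We first define the ensembles. Distances are in the maximum norm. A
\emph{tile} has a color on each of its four sides and a label in
$\{0,1\}$. Place a fixed number of Boolean variables at each site of
$\Z^2$. Every setting of them displays four colors and a label, and
some settings are \emph{accepted}. The model \emph{realizes} a tile set
if the accepted settings display exactly its tiles. Each site $v$ also
has a quenched \emph{mark} $\xi_v\in\{0,1\}$. An assignment $s$
\emph{violates} $v$ if the setting at $v$ is not accepted, if its label
is not $\xi_v$, or if its right or top color differs from the facing
color of its neighbor. The energy of an $L\times L$ sample $\Lambda$ is
\begin{equation}
H(s)=\sum_{v\in\Lambda}h_v(s),\qquad 0\le h_v\le 1,
\end{equation}
where $h_v$ depends on the variables within distance 1 of $v$. The
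pairs $(\xi_v,h_v)$ are independent and identically distributed, and
$\xi_v$ is a fair bit. The boundary is free; other choices change
energies by only $O(L)$.

There are two kinds of impurity. A site is \emph{$\epsilon$-weak} if
$h_v<\epsilon$ for some assignment that violates it. It is
\emph{pinned} if $h_v>0$ for some assignment that does not. Nothing
more is assumed about $h_v$.

A \emph{puzzle} is a polynomial-time relation $\V(w,\pi)$ such that
every binary word $w$ has a solution $\pi$ of polynomial length. A
\emph{template} is an injective map $\tau$ into $\Lambda$ from a subset
of $\{1,\dots,n\}$ of size at least $(1-\delta)n$. A word
$w\in\{0,1\}^n$ \emph{fits} $\tau$ if $w_i=\xi_{\tau(i)}$ wherever
$\tau$ is defined. The main result is unconditional.

\medskip\noindent{\bf Theorem.} \emph{For every puzzle and every
$\delta>0$ there is a finite tile set, a number $p_1>0$, and for each
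$\epsilon\in(0,1]$ a number $p_2(\epsilon)>0$, with the following
property. Take any model realizing the tile set in which a site is
$\epsilon$-weak with probability at most $p_1$ and pinned with
probability at most $p_2(\epsilon)$. Fix $\eta\in(0,1)$. For some
$c>0$ and all large $L$, there are a length $n\ge L^c$ and a nonrandom
family of at most $2^{\delta n}$ templates such that, with probability
at least $1-e^{-L}$, every assignment with
\begin{equation}\label{near}
H(s)\le\min H+L^{2-\eta}
\end{equation}
can be converted in polynomial time into a word $w\in\{0,1\}^n$ that
fits one of the templates, together with a solution for $w$.}
\medskip

Every tile set has the following two realizations, in which a site is a
unit cell and the energy is shifted and rescaled by constants.

(A) Take a square-lattice Ising model with periodic nearest-neighbor
couplings and fields in $[-1,1]$. Give one field per cell a random
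sign. Then replace each coupling and field independently, with
probability $p$, by a draw from any fixed law on $[-1,1]$. This is also
a weighted MAX2SAT ensemble \cite{SM}. To obtain the cell, draw without
crossings \cite{McColl} a circuit that recognizes tiles, and enforce
$z=xy$ at each AND gate by the penalty $xy-2xz-2yz+3z$. Use strong
ferromagnetic chains for wires, antiferromagnetic bonds for negation,
and a field on the output. Ferromagnetic bonds between cells compare
the bits of facing colors.

(B) Write the same circuit and comparisons as clauses with at most
three literals, and add a 1-clause of random sign on each label. Delete
each clause with probability $p$. With probability $p$ per cell, add a
random clause, of any fixed law, on the variables of that cell and its
neighbors. Give all clauses independent weights uniform in $[0,1)$.

In (A), only cells containing a replacement are weak or pinned, for a
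suitable $\epsilon$. In (B), first choose $\epsilon$ so that small
weights make a cell weak with probability at most $p_1/2$. In both
cases the theorem then applies for all $p$ below some $p_0>0$. In
statements about algorithms, weights have finite precision and the
impurity law is efficiently samplable.

\medskip\noindent{\bf Corollary.} \emph{Under either assumption below,
there are unit cells of types (A) and (B) for which the stated
conclusion holds for all $p\le p_0$ and $\eta\in(0,1)$.}

\emph{(i) If ${\rm NEXP}\cap{\rm coNEXP}\not\subseteq{\rm BPEXP}$, no
randomized polynomial-time algorithm finds an assignment obeying
(\ref{near}) with inverse polynomial probability for all large $L$.}

\emph{(ii) Suppose that, for some $a>0$, a polynomial-time family of
permutations of $\{0,1\}^n$ cannot be inverted with probability
$2^{-an}$ by circuits of size $2^{an}$, for any large $n$. Then for
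some $c'>0$ and all large $L$, circuits of size $\exp(L^{c'})$ find
such an assignment with probability at most $\exp(-L^{c'})$.}
\medskip

\emph{Proof.} For (i), take a language outside BPEXP for which both
answers, on inputs of length $l$, have certificates checkable in time
$2^{l^d}$. Let a solution for $w$ be a list of certificates for all
inputs with $2^{l^d}\le|w|$. Running the supposed algorithm on
polynomially many samples of side $L=2^{O(l^d)}$ would put the language
in BPEXP.

For (ii), let a solution be a preimage, and take $\delta=a/4$. Suppose
a circuit succeeds with probability $\sigma$. Then it produces a solved
word fitting one particular template $\tau$ with probability at least
$(\sigma-e^{-L})2^{-\delta n}$. Given a uniform $z\in\{0,1\}^n$, draw a
sample with $\xi_{\tau(i)}=z_i$. The sample has the correct law and is
independent of the unused bits of $z$. Hence we invert $z$ with
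probability at least $(\sigma-e^{-L})2^{-2\delta n}$. For circuits of
size $2^{an/2}$ this forces $\sigma\le e^{-L}+2^{-an/2}$. $\Box$

The form of the bound in (ii) cannot be improved. Cutting the sample
into strips of width $O(L^\eta)$ and solving each by transfer matrices
achieves (\ref{near}) in time $\exp[O(L^\eta)]$.

The tiles are obtained from a sequence of rules at increasing scales.
For integers $\kappa\ge3$ and $m_0$, chosen below, set $n_0=1$ and
\begin{equation}
\begin{gathered}
m_{j+1}=\lceil m_j^{3/2}\rceil,\quad n_{j+1}=m_jn_j,\quad
\lambda_j=n_j^{\kappa},\\
\rho_j=1000\,m_j\lambda_j,\qquad \beta_j=m_j^2\lambda_j .
\end{gathered}
\end{equation}
Then $n_j\le m_j^2$, and for large $m_0$ we have
$100\rho_j\le\beta_j\le\lambda_{j+1}/100$. At a fixed level we drop the
index $j$ and write $\lambda'=\lambda_{j+1}$ and
$\ell=\lambda'/\lambda=m^\kappa$.

A \emph{$\lambda$-net} is a maximal subset of $\Z^2$ whose points, or
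\emph{nodes}, are at least $\lambda$ apart. The only 1-net is $\Z^2$.
Write $[z]$ for the node nearest to a lattice point $z$, with ties
broken lexicographically, so that $|[z]-z|<\lambda$. A
\emph{configuration} is a net with a bit string, the \emph{state}, at
each node. A \emph{rule} of range $r$ is a test of the states and
relative positions of the nodes within distance $r$ of a node. A node
that passes is \emph{valid}.

Each rule makes a \emph{host} configuration on a $\lambda$-net simulate
a \emph{guest} configuration on a $\mu$-net. It has a \emph{window}
radius $\varrho$ and three kinds of requirement.

First, each host node stores a \emph{map}: the relative positions of
the guests within distance $\varrho$. These must be at least $\mu$
apart, and every lattice point within $\varrho-\mu$ of the node must be
closer than $\mu$ to one of them. Maps of nodes within $3\lambda$ of
each other must agree where their windows overlap.

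Second, each guest owns \emph{registers}, and each register has a
connected \emph{support} in $\Z^2$. A node stores a copy of every
register of a guest on its map whose support comes within $\lambda$ of
the node. Copies held by nodes within $3\lambda$ must agree. All data
must be in a fixed canonical format.

Third, there are conditions on the registers. A condition at the point
$z$ is tested by $[z]$, which reads a register at a nearby point $z'$
from $[z']$.

We repeatedly use the following observation. If $[z]$ is valid along a
lattice path, then these nodes agree about any point within
$\varrho-\lambda$ of the whole path. They also agree on any register
whose support contains the path.

The hiding mechanism rests on the theorem of Ben-Or, Goldwasser and
Wigderson \cite{BGW}. Let $m\ge7$ parties, joined in pairs by private
channels, each hold one input of a Boolean circuit $f$. There is a
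randomized synchronous protocol for computing $f$, constructible and
executable in time polynomial in $m$ and the circuit size, that is
\emph{perfectly secure} against any set $T$ of at most two parties.
This means that every strategy for $T$ has a simulator. The simulator
chooses inputs $\zeta$ for $T$ without seeing the other inputs $a$, is
told $f(a,\zeta)$, and produces a transcript. For every $a$, the joint
law of this transcript and $f(a,\zeta)$ is exactly that of the messages
received by $T$ and the common output of the other parties.

The \emph{view} of a party consists of its input, random bits and
messages. A \emph{run outside $T$} is a set of views of the parties not
in $T$ that follow the protocol, agree on the messages among
themselves, and output 1. The messages from $T$ are arbitrary.

\medskip\noindent{\bf Lemma 1.} \emph{For any run outside $T$ with
inputs $a$, where $|T|\le2$, there is a $\zeta$ with $f(a,\zeta)=1$ and
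the following property. Whenever $f(a',\zeta)=1$, there is a run
outside $T$ with inputs $a'$ and the same messages to and from $T$.}
\medskip

\emph{Proof.} Let the strategy of $T$ be to send the messages recorded
in the run. The run then has positive probability. So some choice of
the simulator's random bits selects a $\zeta$ with $f(a,\zeta)=1$ and,
on being told 1, produces the recorded messages to $T$. If
$f(a',\zeta)=1$, the same choice produces the same messages with inputs
$a'$. These messages and the output 1 therefore have positive
probability in the protocol with inputs $a'$. $\Box$

We now define rules $\R_j$ and $\F_j$, both on $\lambda_j$-nets. The
rule $\R_j$ simulates $\F_j$ while hiding it, and $\F_j$ simulates
$\R_{j+1}$.

The rule $\R_j$ has range $10\lambda$, guest spacing $\lambda$ and
window $\rho$. The state of a node $v$ begins with a word
$w_v\in\{0,1\}^{n_j}$ and a solution for it, which the rule verifies.
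Each guest $u$ has a committee of $m$ parties, with party $i$ seated at
\begin{equation}
u_i=u+500\,i\lambda\,(1,1),\qquad 1\le i\le m .
\end{equation}
Two registers are supported at $u_i$: the view of party $i$, and a
\emph{belief} $b(u,i)$, which is a candidate for the $\F_j$ state of
$u$. For $i<i'$, a \emph{link} register holds the messages between the
two parties. Its support runs horizontally from $u_i$ and then
vertically to $u_{i'}$.

Call the guests within $5\lambda$ of $u$, including $u$, its
\emph{neighbors}. The condition at $u_i$ is that the view follows the
protocol for a function $f_u$, agrees with the links, and outputs 1.
Its input must consist of the word of $[u_i]$ and the beliefs $b(u',i)$
for all neighbors $u'$. The function $f_u$ equals 1 precisely when:
\begin{enumerate}
\item for each neighbor $u'$, all but at most two of the supplied
beliefs have a common value $y_{u'}$;
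\item these values satisfy $\F_j$ at $u$;
\item for all but at most two $i$, the word supplied by party $i$ is
the $i$th block of the word in $y_u$.
\end{enumerate}

The rule $\F_j$ has range $5\lambda$, guest spacing $\lambda'$ and
window $30\lambda'$. The state of a node $u$ begins with a word $W_u$,
made of $m$ blocks of $n_j$ bits. The registers of a guest $q$ are
supported in the square of radius $12\lambda'$ about $q$. They are:
\begin{enumerate}
\item a word of length $n_{j+1}$, supported on the whole square, which
must equal $W_{[q]}$;
\item the bits of an $\R_{j+1}$ state beginning with that word, bit $i$
being supported on the row through $q+(0,i\lambda)$;
\item the symbols of a tape of length $\ell$, symbol $i$ being
supported on the column through $q+(i\lambda,0)$;
\item the cells of an $\ell\times\ell$ space-time diagram of a fixed
universal Turing machine, at the points $q+\lambda(i,t)$.
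\end{enumerate}
The tape must contain the program and parameters of $\R_{j+1}$, and the
relative positions and states of the guests within $10\lambda'$ of $q$.
Positions are checked against the map. A state bit is checked where its
column crosses the appropriate row. The diagram must start from this
tape, obey the machine's transitions, and show acceptance in the first
cell of its last row.

Given a host net, words $W$ and a guest configuration $x$, write
$\Enc(x,W)$ for the host configuration with the true maps and the
register values computed from $x$. Its state at a node depends on $x$
only within $30\lambda'$. It is valid at the node if all guests $q$
within $31\lambda'$ are valid and have $w_q=W_{[q]}$.

These definitions refer to one another, and we close them by the
fixed-point method \cite{DRS}. One program evaluates both rules from
the parameters $m,n_j,\kappa$ and an exponent $c_1$, with $\R_j$ states
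padded to length $m^{c_1}$. Evaluating $\F_j$ requires the text of this
program, which the recursion theorem provides. It does not require
running $\R_{j+1}$.

An $\F_j$ node stores $O(1)$ words, symbols and coordinates. Its tests
are string comparisons and arithmetic on numbers of $O(\kappa\log m)$
digits; coverage of a square by other squares is decided from their
corners. For $m_0$ large in terms of $\kappa$ and $c_1$, the time taken
by $\F_j$ is therefore at most a fixed power of $m$, independent of
$\kappa$ and $c_1$. The same holds for the circuit $f_u$, its protocol,
and the amount of data at an $\R_j$ node. This determines $c_1$. The
universal machine then reads its input and evaluates $\R_j$ in fewer
than $m^{c_2}$ steps, with $c_2$ independent of $\kappa$. Choose
$\kappa\ge2c_2$, and finally $m_0$. Since $m_{j+1}\le m_j^2$, the
computation of $\R_{j+1}$ fits in the diagram.

The tiles are the $21\times21$ arrays of states on $\Z^2$ that satisfy
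$\R_0$ at the center. The color of a side is the subarray that overlaps
the tile on that side. The label is the one-bit word at the center.

\medskip\noindent{\bf Lemma 2.} \emph{For any $\lambda_j$-net and any
words at its nodes, some configuration with those words satisfies
$\R_j$ everywhere.}
\medskip

\emph{Proof.} Fix $J\ge j$ and choose nets for all the simulations up
to $\R_{J+1}$. Let the last be a translate of $\lambda_{J+1}\Z^2$ whose
acceptance cells are at least $\lambda_{J+1}/3$ from the origin. Define
words upward by
\begin{equation}\label{words}
W_u=(w_{[u_1]},\dots,w_{[u_m]}),\qquad w_q=W_{[q]} .
\end{equation}
Give level $J+1$ arbitrary states with these words. Their encoding can
fail $\F_J$ only at acceptance cells. Now descend, using $\Enc$ at each
$\F$ step. At each $\R$ step use true maps, true beliefs, honest
executions of the protocol and any puzzle solutions. The radius of the
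valid square about the origin shrinks by at most $2\rho_i$ at an $\R_i$
step, and by at most $32\lambda_{i+1}$ at an $\F_i$ step with $i<J$. It
ends above $\lambda_{J+1}/10$. Let $J\to\infty$ and use compactness.
$\Box$

Next we analyze an arbitrary assignment $s$. Let $D_0$ consist of the
violated sites, the pinned sites, and all sites outside $\Lambda$,
where we put $\xi_v=0$. A \emph{level-$j$ island} is a nonempty subset
of $D_j$, of diameter at most $\lambda_j$, at distance more than
$\beta_j$ from the rest of $D_j$. Choose one of its points as its
\emph{center}. Remove all level-$j$ islands from $D_j$ to obtain
$D_{j+1}$. Let $k$ be the largest integer with
$\lambda_k\le L^{\eta/4}$, and set
\begin{equation}
G=D_k,\qquad K_j=D_j\setminus G .
\end{equation}
The set $G$ contains the exterior of $\Lambda$, and its distance from
$K_j$ exceeds $\beta_j$. We will show that the computation is correct
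away from $G$, and that the defects in $G$ can be removed without
disturbing those in $K_0$.

Call party $i$ of a guest $u$ \emph{touched} if there is a level-$j$
center within $2\rho$ of $u$ that differs from $u_i$ by at most
$220\lambda$ in one of the two coordinates. Call the belief $b(u,i)$
\emph{frozen} if the same holds with $3\rho$ and $230\lambda$. At most
one center is this close to $u$, and seats are $500\lambda$ apart. So
each guest has at most two touched parties and at most two frozen
beliefs. If party $i$ of $u$ is touched, then $b(u',i)$ is frozen for
every neighbor $u'$.

Let $x_0$ be the configuration formed by the central states of the
tiles of $s$, with arbitrary states where there is no tile. Below,
``beyond $r$ from $D$'' means at distance more than $r$ from $D$.

\medskip\noindent{\bf Lemma 3.} \emph{There are configurations $x_j$
for $\R_j$ ($j\le k$) and $y_j$ for $\F_j$ ($j<k$), with words $w$ and
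$W$ respectively, such that:}

\emph{(a) $x_j$ is valid beyond $100\lambda$ from $D_j$.}

\emph{(b) Nodes of $x_j$ beyond $4\rho$ from $D_{j+1}$ and beyond
$120\lambda$ from the level-$j$ centers have true maps of the net of
$y_j$. For each guest $u$ beyond $10\rho$ from $D_{j+1}$, the untouched
parties form a run, the common values in $f_u$ are those of $y_j$, and
$y_j$ is valid at $u$.}

\emph{(c) Beyond $100\lambda'$ from $D_{j+1}$, we have
$y_j=\Enc(x_{j+1},W)$ and $w_q=W_{[q]}$.}
\medskip

\emph{Proof.} Property (a) holds for $j=0$, since matching tiles agree
on their overlaps. Assume it at level $j$.

Let $u$ be a lattice point beyond $2\rho$ from $D_{j+1}$. Take the
square of radius $\rho-\lambda$ about $u$, and remove the square of
radius $110\lambda$ about the one center that may be nearby. What
remains is connected, and $[z]$ is valid throughout it. These nodes
therefore agree on whether $u$ is a guest. Nearby points are decided by
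a common valid map. Hence the guests so defined are $\lambda$ apart,
and every point beyond $2\rho+\lambda$ from $D_{j+1}$ is closer than
$\lambda$ to one of them. Complete them to a net, which adds points
only within $2\rho+\lambda$ of $D_{j+1}$. Now take a node as in (b) and
a point $u$ in its window. The node is within $2\lambda$ of one of the
nodes $[z]$ used to decide $u$, so its map is true.

For a guest beyond $10\rho$ from $D_{j+1}$, the seats of untouched
parties and the links between them are held by valid nodes with true
maps. Those parties thus form a run. By Lemma 1, $f_u=1$ after at most
two inputs are replaced. So, for each neighbor, all but four of the
stored beliefs have the common value. Define $y_j$ by the majority of
the beliefs, and arbitrarily where there is no majority. This proves
(b).

Now $y_j$ is valid beyond $\lambda'$ from $D_{j+1}$. Its maps therefore
agree on every lattice point beyond $40\lambda'$. Complete the guests
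among these points to a $\lambda'$-net, adding points only within
$41\lambda'$ of $D_{j+1}$. For a guest beyond $41\lambda'$, all copies
of each register agree, and we read its state in $x_{j+1}$ from its
rows. Other states are arbitrary. For a guest $q$ beyond $51\lambda'$
the tape is correct. Its diagram is then the true computation, so $q$
is valid, and $w_q=W_{[q]}$. Host nodes beyond $81\lambda'$ see only
such guests. This proves (c), and (a) at level $j+1$. $\Box$

The next lemma is the step that removes the effect of pinning.

\medskip\noindent{\bf Lemma 4.} \emph{There is an assignment $s'$ that
equals $s$ within distance 1 of $K_0$ and violates no site of
$\Lambda\setminus K_0$.}
\medskip

\emph{Proof.} We keep all the nets of Lemma 3 and first correct the
words, working upward. Put $w'=w$ beyond $100\lambda_j$ from $G$, and
$W'=W$ beyond $10\rho_j$ from $G$. Closer to $G$, put $w'_v=\xi_v$ at
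level 0 and define all other words by (\ref{words}). Then
$w'_v=\xi_v$ at every site outside $K_0$. By (c), $w'_q=W'_{[q]}$ for
every node $q$ of level $j+1$ beyond $100\lambda_{j+1}$ from $K_{j+1}$.

Working downward, we construct configurations $x'_j$ with words $w'$
such that
\begin{equation}\label{ind}
\begin{gathered}
x'_j=x_j\ \text{within $200\lambda_j$ of $K_j$},\\
x'_j\ \text{is valid beyond $100\lambda_j$ from $K_j$}.
\end{gathered}
\end{equation}
Since $K_k$ is empty, Lemma 2 supplies $x'_k$.

Given $x'_{j+1}$, let $y'=y_j$ within $150\lambda'$ of $K_{j+1}$, and
$y'=\Enc(x'_{j+1},W')$ elsewhere. By (c) and (\ref{ind}), the two
expressions agree at distances between $100\lambda'$ and $170\lambda'$.
Nodes beyond $140\lambda'$ are therefore valid by the properties of
$\Enc$, and closer nodes see no change. Thus $y'$ has words $W'$ and is
valid beyond $10\rho$ from $K_{j+1}$.

To build $x'_j$, retain from $x_j$, copy by copy, the following
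registers:
\begin{enumerate}
\item all registers of guests within $20\rho$ of $K_{j+1}$, and all
beliefs about their neighbors;
\item all frozen beliefs, and the views and links of all touched
parties.
\end{enumerate}
Set every other belief $b(u,i)$ to $y'_u$. It remains to choose the
untouched views, and the links between them, for each guest $u$ beyond
$20\rho$ from $K_{j+1}$.

If $u$ is within $10\rho$ of $G$, none of its registers or inputs has
been retained, and $W'_u$ is given by (\ref{words}). So $f_u=1$, and we
use an honest execution.

Otherwise, apply Lemma 1 to the old run from (b). We claim that
$f_u(a',\zeta)=1$ for the new inputs $a'$. If the beliefs about a
neighbor $u'$ were retained under item 1, they pass the first test as
before, with value $y_{j,u'}=y'_{u'}$. For any other neighbor, only the
at most two frozen indices can differ from $y'_{u'}$, because they
include the touched parties. The second test holds since $y'$ is valid
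at $u$. None of the words in the third test has changed. Lemma 1 now
gives new views that agree with all the retained links.

Leave unchanged every host node within $18\rho$ of $K_{j+1}$ or within
$210\lambda$ of a center. Among the registers of true guests, these
nodes hold only retained ones. Give every other node its true map, the
word $w'$ with a solution, and the register values just specified.

A node within $17\rho$ of $K_{j+1}$ or within $200\lambda$ of a center
sees no change, so it is valid if it lies beyond $100\lambda$ from
$K_j$. Every other node sees only true maps, by (b). Its tests that
involve only retained registers were passed in $x_j$, since those
registers lie far from $G$. Its other tests hold by construction. This
proves (\ref{ind}).

Finally, let $s'=s$ within distance 150 of $K_0$. Elsewhere use an
accepted setting that displays the $21\times21$ array cut from $x'_0$.
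The two prescriptions give the same tiles at distances between 100 and
190, so the colors match. $\Box$

Lemma 4 saves energy unless $G$ is rich in impurities. A rare region
argument excludes this.

\medskip\noindent{\bf Lemma 5.} \emph{Let $A=G\cap\Lambda$, and let $M$
be the number of points of $G$ within $\lambda_k$ of $\Lambda$. For
suitable $p_1$ and $p_2(\epsilon)$ and large $L$, with probability at
least $1-e^{-L}$, the set $A$ contains at most $M/4$ weak sites and at
most $\epsilon M/8$ pinned sites, simultaneously for all assignments
$s$.}
\medskip

\emph{Proof.} If two points of $D_j$ are within $\beta_j$ of each other
and one lies in $G$, then so does the other, since a later island would
contain both. Take $v\in G$ and $j<k$. The points of $D_j$ within
$\lambda_j/2$ of $v$ do not form an island. Hence $G$ has a point at
distance more than $\lambda_j/2$ and at most $2\beta_j$ from $v$. By
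induction, $G$ has at least $2^j$ points within
$2\sum_{i<j}\beta_i\le\lambda_j/4$ of $v$, for every $j\le k$.

It follows that $A$ meets at most $N_j=9M2^{-j}$ squares of the grid of
side $\lambda_j$. Specify these squares from $j=k$ down to $j=0$. For
given $M$, the number of possible sets $A$ is at most
\begin{equation}
(L^2+1)^{N_k}\prod_{j<k}\big(e\,m_j^{2\kappa}\big)^{N_j}\le e^{CM}.
\end{equation}
Here $C$ depends only on the tile set, because $\log m_j=O((3/2)^j)$
and $2^{-k}\log L\to0$. A fixed set of at most $M$ sites breaks the
stated bounds with probability at most
$2^M(p_1^{M/4}+p_2^{\epsilon M/8})$. Since $M\ge L$ always, summing
over $M$ gives the result for small $p_1$ and $p_2(\epsilon)$. $\Box$

We can now prove the theorem. Let $s$ obey (\ref{near}), and compare it
with $s'$ on the event of Lemma 5. Sites of $K_0$ have the same energy
in both. Sites outside $D_0$ have zero energy in both. On $A$, only
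pinned sites contribute to $H(s')$, while every site that is neither
weak nor pinned contributes at least $\epsilon$ to $H(s)$. Since
$M\le|A|+8L\lambda_k$,
\begin{align}
L^{2-\eta}\ge H(s)-H(s')&\ge\epsilon\,(|A|-M/2)\nonumber\\
&\ge\epsilon\,(|A|/2-4L\lambda_k).\label{gain}
\end{align}
The number of sites of $\Lambda$ within $101\lambda_k$ of $G$ is
therefore $O(\lambda_k^2|A|+L\lambda_k)=o(L^2)$. So some node of $x_k$
lies beyond $100\lambda_k$ from $G$. It is valid by Lemma 3, and hence
holds a word of length $n=n_k$ together with a solution. For large $L$
we have $\lambda_{k+1}\le\lambda_k^2$, so $n\ge L^{\eta/(8\kappa)}$.
The islands, the nets near $\Lambda$ and the decoded states are all
computable in polynomial time.

It remains to trace this word to the marks. Call a node of $x_j$
\emph{clear} if it is beyond $100\lambda_j$ from $D_j$. By Lemma 3, a
clear node $q$ of level $j+1$ has the word $W_u$ with $u=[q]$. All but
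at most four blocks of $W_u$ are the words of the nodes $[u_i]$ at
untouched seats, and these nodes are clear. Clear nodes of level 0
carry their marks. Repeating this step gives a tree whose leaves supply
all but a fraction $\sum_j4/m_j$ of the $n$ bits. The leaves are
distinct, since the descendants of a level-$j$ node stay within
$\lambda_j$ of it, while its siblings are at least $498\lambda_j$ away.

To specify the tree, give the position of the root and, for each node
of level $j\ge1$, its displacement from its parent and its exceptional
blocks. The positions of the leaves are then determined, because the
nets at level 0 are $\Z^2$. This takes at most
\begin{equation}
2\log_2L+n\sum_{j\ge1}\frac{O(\kappa\log m_j)}{n_j}
\end{equation}
bits. Since $n_j\ge m_{j-1}$, a large enough $m_0$ makes this less than
$\delta n$ for large $L$, and also makes $\sum_j4/m_j<\delta$. The
trees thus give the required family of templates, and the theorem is
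proved.

In summary, two dimensions, statistical homogeneity and a positive
density of random impurities do not make optimization easy, given
either assumption of the corollary. Nor does the hardness require
widespread percolation of unsatisfied clauses. For an exact ground
state the left side of (\ref{gain}) can be replaced by zero, so all but
$8L^{1+\eta/4}$ violated sites lie in isolated islands of diameter at
most $L^{\eta/4}$. The result has three limits. It concerns finding an
assignment, not estimating the energy. It needs a very large designed
unit cell and dilute pinning, and does not cover weak random fields on
every spin. Finally, it leaves open the conjecture of Ref.~\cite{SM}
for purely random lattice formulas. It does show, under the same
assumptions, that a proof of that conjecture must use more than the
dimension and the independence of the disorder.

\begin{thebibliography}{99}
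\bibitem{Barahona} F. Barahona, J. Phys. A {\bf 15}, 3241 (1982).
\bibitem{SM} J. M. Schwarz and A. A. Middleton, arXiv:cond-mat/0309240.
\bibitem{ImryMa} Y. Imry and S.-K. Ma, Phys. Rev. Lett. {\bf 35}, 1399
(1975); M. Aizenman and J. Wehr, Commun. Math. Phys. {\bf 130}, 489
(1990); P. Dario, M. Harel, and R. Peled, arXiv:2101.01711.
\bibitem{Levin} L. A. Levin, SIAM J. Comput. {\bf 15}, 285 (1986).
\bibitem{GI} D. Gottesman and S. Irani, Theory of Computing {\bf 9}, 31
(2013).
\bibitem{DRS} B. Durand, A. Romashchenko, and A. Shen, J. Comput. Syst.
Sci. {\bf 78}, 731 (2012).
\bibitem{Gacs} P. G\'acs, J. Stat. Phys. {\bf 103}, 45 (2001).
\bibitem{GS} S. Gangloff and M. Sablik, J. Anal. Math. {\bf 144}, 21
(2021).
\bibitem{BGW} M. Ben-Or, S. Goldwasser, and A. Wigderson, in
\emph{Proc. 20th ACM STOC} (1988), p.~1. A full proof is given by
G. Asharov and Y. Lindell, J. Cryptology {\bf 30}, 58 (2017). Broadcast
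is implemented over pairwise channels by the protocol of M. Pease,
R. Shostak, and L. Lamport, J. ACM {\bf 27}, 228 (1980), which takes
polynomial time for two faulty parties.
\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, in
\emph{Proc. 39th ACM STOC} (2007), p.~21.
\bibitem{McColl} W. F. McColl, IEEE Trans. Comput. {\bf C-30}, 223
(1981).
\end{thebibliography}
\end{document}
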